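# Infinite-width limits for the training of nonsmooth architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feature-learning (μP) limit of neural network training is known for general architectures when backpropagation and the optimizer are continuous operations. This leaves out ReLU, max-pooling, quantizers and sign updates. We show that the limit can then be random, for instance for attention trained by SignSGD at any learning rate. We then prove that, outside countably many learning rates at each step, training keeps infinite-width weights in general position, whatever the architecture and the entrywise optimizer. This gives almost sure convergence under SGD or Adam for ReLU transformers and for residual, convolutional, recurrent and quantized networks with biases. It also covers homogeneous piecewise linear networks with ties, under Adam and, for generic errors, under sign updates.

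## 1 Introduction

The maximal update parametrization, μP, is a standard way of scaling neural networks [16, 17]. It rests on a limit theorem: after a fixed number of training steps, a wide network is close to a deterministic infinite-width network. Yang and Littwin proved this for arbitrary architectures and entrywise optimizers [18]. Their theorem requires backpropagation and the update rule to be pseudo-Lipschitz, whereas most implementations contain branches. We determine how far this architectural universality extends to networks with branches.

### 1.1 What can go wrong at infinite width?

**A small fluctuation can decide a branch.** Write $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and let $\sigma$ be the logistic function. Attention over one token and a null token computes

$$f=\sigma(\langle q,k\rangle)\,\langle a,v\rangle .$$

At a Gaussian initialization, $\langle a,v\rangle$ has order $n^{-1/2}$. The formal limit sets it to zero, so $q$ and $k$ receive no gradient. At finite width, SignSGD moves them by a full step, in a direction given by the sign of $\langle a,v\rangle$. This randomness survives in the limit, and similar failures occur with plain SGD.

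**Theorem 1 (The limit can be random).** *In each case below, a scalar computed by the network after at most three steps converges in law to a nonconstant random variable.*

*(a) A smooth attention unit trained by SignSGD, at every learning rate.*

*(b) Two attention units followed by max-pooling, trained by SGD, at every learning rate.*

*(c) Given $\eta_{\min}>0$, a network whose only nonsmooth operation is a ReLU applied to a parameter, trained by SGD, at every constant learning rate $\eta\ge\eta_{\min}$.*

A general theorem therefore needs hypotheses on the optimizer, the architecture and the schedule. Case (c) shows the main difficulty: training itself can send a positive fraction of the neurons onto a kink.

### 1.2 Contribution and related work

**Training preserves general position.** We define a notion of general position for infinite-width weights. It is preserved by all but countably many learning rates at each step, with no continuity assumption on the network or the optimizer (Theorem 2).

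**Limit theorems.** For these schedules, convergence reduces to a condition on the architecture that involves no dynamics. We verify it for the usual architectures (Theorem 3 and Proposition 2). Theorem 4 treats networks in which ties do occur, such as those with max-pooling, and treats sign updates. The weight matrices need not be Gaussian.

**Related work.** The μP limit is due to Yang and Hu [16], and the closest result to ours is [18]. The master theorem of [15] allows discontinuous operations in programs without scalar averages. Training uses such averages, and one must then assume smoothness or rank stability. We use the smooth master theorem of Golikov and Yang [8]. Bergna et al. [1] compare ReLU training with a smoothed version under an assumed smoothing condition, and Proposition 1 is a comparison of that kind. For smooth networks, [5] uses Gaussian innovations to prove that features stay linearly independent, and [13] proves a central limit theorem. Width limits of attention are studied in [4]. Operator descriptions of the limit appear in [6, 18, 19].

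In finite dimension, Bolte and Pauwels [3] show that gradient steps on definable functions avoid lower-dimensional sets from almost every starting point, apart from finitely many step sizes; see also [2, 11]. Lemma 1 uses the same mechanism, namely that $I-\eta L$ is singular for finitely many $\eta$. Here, however, the update of a neuron is not a definable function of its state, so there is no Jacobian to which this applies directly. The use of biases to control nondifferentiability appears in [9].

**Notations.** The all-ones vector is $\mathbf 1$. We fix an o-minimal structure containing $\exp$ and $\operatorname{erf}$ [14]. *Definable* refers to this structure and includes every finite formula built from these functions, arithmetic and comparisons. Proofs are given in the Appendix.

## 2 Networks and their formal limit

### 2.1 Networks and training

**Definition 1 (Activation).** An *activation* is a pair of definable maps $\varphi:\mathbb R^k\to\mathbb R$ and $J:\mathbb R^k\to\mathbb R^k$, with $|\varphi(z)|\le C(1+|z|)$ and $J$ bounded.

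Backpropagation uses $J$ as the gradient of $\varphi$. We require no relation between the two, and neither has to be continuous.

**Examples:** GELU, tanh, ReLU with any derivative at zero, a maximum with a tie-breaking rule, and a finite quantizer with a straight-through derivative.

**Definition 2 (Network).** The parameter $\theta$ consists of finitely many vectors $v\in\mathbb R^n$ and matrices $W\in\mathbb R^{n\times n}$. For each input, a *network* runs a finite list of instructions, independent of $n$, starting from the vector parameters, $\mathbf 1$ and real constants. An instruction is one of:

- a product $Wx$;
- a linear combination of vectors, whose coefficients may be computed scalars;
- an activation applied coordinatewise to a tuple of vectors;
- an inner product $\langle u,u'\rangle$;
- a $C^1$ function of scalars.

Some of the scalars are designated as outputs.

This allows weight sharing, skip connections, layer normalization without gains, and attention with a fixed number of heads. Embeddings, biases and readouts are vector parameters.

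All entries are initialized independently. Vector entries are standard Gaussian. The entries of $\sqrt n\,W$ follow a fixed centered sub-Gaussian law of variance one.

Fix a number of steps $T$. The loss at step $t$ is a $C^1$ function of the outputs on a fixed finite batch. Backpropagation computes adjoints, those of vectors being scaled by $n$. Its rules for instructions involving vectors are

$$\begin{aligned}
w=Wx:&\quad \bar x\mathrel{+}=W^{\top}\bar w, & w=\textstyle\sum_jc_ju_j:&\quad \bar u_j\mathrel{+}=c_j\bar w,\ \ \bar c_j\mathrel{+}=\langle u_j,\bar w\rangle,\\
w=\varphi(u):&\quad \bar u_j\mathrel{+}=J_j(u)\odot\bar w, & c=\langle u,u'\rangle:&\quad \bar u\mathrel{+}=\bar cu',\ \ \bar u'\mathrel{+}=\bar cu .
\end{aligned}$$

The gradient $g_t$ of a vector parameter is its adjoint. That of a matrix is $\sum\bar wx^{\top}$, summed over its products $w=Wx$. The μP update with weight decay $\lambda\ge0$ is

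$$v_{t+1}=v_t-\eta_t\big(\lambda v_t+Q_t(g_0,\dots,g_t)\big),\qquad
W_{t+1}=W_t-\eta_t\big(\lambda W_t+\tfrac1nQ_t(g_0,\dots,g_t)\big). \tag{1}$$

The *optimizer* $Q_t:\mathbb R^{t+1}\to\mathbb R$ is Borel, has at most linear growth, and acts entrywise. SGD, momentum and Adam with a positive stabilizer are Lipschitz. Adam and SignSGD are bounded.

### 2.2 The formal limit

Let $\Omega$ carry countably many independent standard Gaussians, and set $H=L^2(\Omega)$. Assign one Gaussian to each vector parameter and two infinite blocks to each matrix, all disjoint. For each matrix, choose isometries $G,G'$ from $H$ into the closed linear spans of its two blocks, and set

$$W_0=G+G'^{*},\qquad W_0^*=G'+G^*.$$

The *formal limit* runs the same training with vectors in $H$. A matrix gradient becomes the kernel $g(\omega,\omega')=\sum\bar w(\omega)x(\omega')$. The matrix $\frac1nQ_t$ becomes the integral operator with kernel $Q_t(g_0,\dots,g_t)$, which is square integrable. The formal limit is thus always defined. It is the Tensor Program limit of [18] in operator form (see Appendix A.2).

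We say that *the limit holds* if, almost surely, for every $t\le T$ and every input:

- each scalar of the forward pass converges to its formal limit;
- the joint empirical law of the coordinates of the forward vectors converges, in 2-Wasserstein distance, to the law of their formal limits.

By (1), training can be written using products by the initial matrices and their transposes, inner products, continuous functions of scalars, and instructions

$$w_i=\frac1n\sum_{j=1}^n\psi(u_i,u_j,c),\qquad |\psi(z,z',c)|\le C(c)(1+|z|)(1+|z'|^2). \tag{2}$$

Here $u$ is a tuple of vectors, $c$ is a tuple of scalars, $\psi$ is Borel and $C$ is locally bounded. Coordinatewise maps are a special case.

**Proposition 1 (Continuity principle).** *Almost surely, the following holds for every finite computation of this form. Suppose each $\psi$ is continuous at $(u(\omega),u(\omega'),c)$ for almost every $(\omega,\omega')$, where $u,c$ are the formal limits of its arguments. Then all scalars and joint empirical laws converge as above.*

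## 3 Training preserves general position

**Definition 3 (Generic vector).** A subset of $\mathbb R^k$ is *small* if it is definable and Lebesgue null. A random vector is *generic* if it belongs to each small set with probability zero.

**Lemma 1 (Generic steps).** *Let $Y,V$ be random vectors in $\mathbb R^k$ with an arbitrary joint law. If $Y$ is generic, then $Y-\eta V$ is generic for all but countably many $\eta$.*

**Remark:** The lemma is false with "has a density" in place of "is generic". The natural measure on the four-corner Cantor set has a uniform projection, while almost all its projections are singular (see [10] for the projection theorem behind this).

We call *operator* any $A$ of the form $W$ or $W^*$, and write $A_t$ for its value at step $t$. Its *queries* are the vectors to which it has been applied since the start of training.

**Definition 4 (State, admissible schedule).** At a stage of the formal limit in step $t$, choose for each operator $A$ a basis $(e_{A,j})_j$ of the span of its queries. The *state* is the finite-dimensional random vector

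$$Y=\big((v_t)_v,\ (A_te_{A,j})_{A,j}\big).$$

A schedule $(\eta_0,\dots,\eta_{T-1})$ is *admissible* if $\lambda\eta_t\ne1$ for all $t$ and the state is generic immediately after each update.

Genericity of the state does not depend on the bases.

**Theorem 2 (Admissible schedules).** *Fix any network, optimizer and data.*

*(i) There are countable sets $E_t$, with $E_t$ depending on $\eta_0,\dots,\eta_{t-1}$, such that every schedule with $\eta_t\notin E_t$ for all $t$ is admissible.*

*(ii) Suppose that each $\varphi$ has finitely many affine pieces, each $J$ takes finitely many values, and each $Q_t$ is Lipschitz. Then there is $\eta^*>0$ such that every schedule in $(0,\eta^*)^T$ is admissible.*

In particular, any schedule becomes admissible after an arbitrarily small perturbation.

## 4 General position at work

### 4.1 Regular networks

Consider a forward pass with arbitrary vector parameters in $H$ and bounded operators on $H$. Call it *nondegenerate* if the vector parameters and the products $We$ together form a generic vector, where $e$ runs over a basis of the span of the vectors multiplied by $W$ in that pass.

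**Definition 5 (Regular network).** A network is *regular* if, in every nondegenerate forward pass, each activation $(\varphi,J)$ is almost surely continuous at its argument.

**Proposition 2 (Usual architectures are regular).** *A network is regular if each discontinuous pair $(\varphi,J)$ is used in one of the following ways.*

*(a) Its arguments are $b_1+r_1,\dots,b_k+r_k$, where the $b_j$ are distinct vector parameters that enter $r_1,\dots,r_k$ only through matrix products and scalars.*

*(b) Its argument is $Wx$, where $x$ is $r$ or a layer or RMS normalization of $r$. Here $r$ is a nonzero fixed linear combination of vector parameters, plus a linear combination of matrix products.*

Case (a) covers fully connected, convolutional, residual, recurrent and graph networks with a bias before each ReLU or quantizer. Any smooth layers may be added, including attention. Case (b) covers pre-normalization ReLU transformers without biases, where $r$ is the residual stream.

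**Theorem 3 (The limit for regular networks).** *For every regular network, continuous optimizer and admissible schedule, the limit holds.*

By Theorem 1, none of the three hypotheses can be removed. Theorem 1(c) also shows that "admissible schedule" cannot be replaced by "almost every constant learning rate". For ReLU transformers under SGD or Adam, Theorem 2(ii) does cover every sufficiently small constant learning rate.

### 4.2 Ties and sign updates

Max-pooling need not be regular. Two identical image patches produce a tie at every neuron. Sign updates raise a similar problem, since closed ReLU gates make many gradient entries vanish. We show that such ties are harmless because they are already exact at finite width.

**Definition 6 (Polyhedral network).** A network is *polyhedral* if:

- it does not use $\mathbf 1$, its linear combinations have constant coefficients, and its only computed scalars are its outputs, which are inner products;
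- each $\varphi$ is continuous;
- for each activation, the signs of finitely many linear forms determine a linear formula for $\varphi$ and the value of $J$.

This includes any arrangement of ReLU, leaky ReLU, max-pooling, maxout and sorting across channels, with weight sharing and with or without biases.

**Theorem 4 (The limit for polyhedral networks).** *Consider a polyhedral network and a bounded optimizer.*

*(i) If the optimizer is continuous, the limit holds for every admissible schedule.*

*(ii) Suppose only that $Q_t$ is continuous on each set where the signs of $g_0,\dots,g_t$ in $\{-1,0,1\}$ are fixed, and that the matrix entries have a density. Let $\chi_t$ be the gradient of the loss with respect to the outputs at step $t$, in the formal limit. There are countable sets $E_t$ as in Theorem 2(i), and finite unions of hyperplanes $N_t$ depending only on the network and the inputs of batch $t$, such that the limit holds whenever $\eta_t\notin E_t$ and $\chi_t\notin N_t$ for all $t$.*

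Part (ii) covers SignSGD and Adam without stabilizer. For a single output per step, the condition on $\chi_t$ is just $\chi_t\ne0$, which always holds for the logistic loss.

## 5 Conclusion

The infinite-width theory of feature learning extends to nonsmooth architectures, provided the learning rates avoid a countable set at each step. Sign updates behave differently: they have a deterministic limit on polyhedral networks with generic errors, and can have a random limit once attention is present.

The number of steps is fixed, we give no rate, and the exceptional sets are not explicit. Coordinatewise products of two unbounded vectors, as in gated linear units or normalization gains, are outside Definition 1 unless they are clipped. General polyhedral networks under unclipped SGD are also not covered.

## A Proofs

### A.1 Random limits

**Proof of Theorem 1.** We take $\lambda=0$. In each case $s$ is a fair random sign, and the estimates follow from the law of large numbers.

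(a) Take $f$ as in Section 1.1 and the loss $\frac12(f-1)^2$. Let $s=\operatorname{sign}\langle a,v\rangle$. For large $n$ we have $f<1$, so one step gives

$$a'=a+\eta\operatorname{sign}v,\quad v'=v+\eta\operatorname{sign}a,\quad q'=q+\eta s\operatorname{sign}k,\quad k'=k+\eta s\operatorname{sign}q .$$

With $c=2\eta\sqrt{2/\pi}$, the new output is $c\,\sigma(sc)+o(1)$.

(b) Let $o_j=\sigma(\langle q_j,k\rangle)v$ and take the loss $-\langle\mathbf 1,\max(o_1,o_2)\rangle$. Set $s=\operatorname{sign}\langle q_1-q_2,k\rangle$ and $\kappa=1/(4\sqrt{2\pi})$. The unit with the larger logit wins exactly where $v>0$. The derivatives of the loss in the two logits are therefore $-s\kappa+o(1)$ and $s\kappa+o(1)$. Up to vectors of vanishing norm,

$$q_1'=q_1+\eta s\kappa k,\qquad k'=k+\eta s\kappa(q_1-q_2).$$

Hence $\langle q_1',k'\rangle=2\eta\kappa s+o(1)$.

(c) Let $h$ be a $C^1$ function equal to $1/m$ for $m\ge\eta_{\min}/2$. With vector parameters $u,b$, use three outputs as the successive losses:

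$$-\langle\mathbf 1,u+b\rangle,\qquad \tfrac12h(\langle\mathbf 1,u\rangle)\langle b,b\rangle,\qquad -\langle\mathbf 1,\operatorname{relu}(b)\rangle .$$

Let $\zeta=\langle\mathbf 1,u_0\rangle$ and $s=\operatorname{sign}\zeta$. For large $n$,

$$b_1=b_0+\eta\mathbf 1,\qquad b_2=\frac{\zeta}{\eta+\zeta}\,b_1,\qquad b_3=b_2+\eta1_{\{b_2>0\}}.$$

Thus $\langle\mathbf 1,\operatorname{relu}(b_3)\rangle=\eta\Phi(s\eta)+o(1)$, where $\Phi$ is the normal distribution function. $\square$

### A.2 The continuity principle

We use the master theorem of Golikov and Yang [8] in the following form. Under our initialization, consider a finite computation made of products by the initial matrices and their transposes, and of coordinatewise $C^\infty$ maps whose derivatives of all orders are polynomially bounded. Then the mean of the coordinates of each computed vector converges almost surely to the expectation of its Tensor Program limit.

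In that limit, $W_0x$ is the sum of a Gaussian part and a correction. The Gaussian parts have the joint law of our variables $Gx$ and $G'y$. The correction is $\sum_jy_j\,\mathbb E[\partial x/\partial(G'y_j)]$, over the earlier queries $y_j$ of $W_0^*$. Gaussian integration by parts gives, for every $y\in H$,

$$\langle G'^*x,y\rangle=\mathbb E[x\,G'y]=\sum_j\langle y_j,y\rangle\,\mathbb E\big[\partial x/\partial(G'y_j)\big].$$

The correction is thus $G'^*x$, and the Tensor Program limit agrees with our formal limit.

**Proof of Proposition 1.** Fix a countable family $\mathcal C$ of smooth compactly supported functions, uniformly dense in $C_c(\mathbb R^k)$ for each $k$. A *test vector* is an expression built from the initial vectors and $\mathbf 1$ by rational linear combinations, products by initial matrices or their transposes, and coordinatewise maps from $\mathcal C$.

There are countably many test vectors. By [8], almost surely, the empirical law of every tuple of them converges weakly and with its second moments, hence in 2-Wasserstein distance. Almost surely, the initial matrices also have bounded operator norms, by [12, Theorem 4.4.5] and Borel–Cantelli. Fix such an outcome.

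For $x^n\in\mathbb R^n$ and $x\in H$, write $x^n\rightsquigarrow x$ if, for each $\varepsilon>0$, some test vector $y^n$ with formal limit $y$ satisfies

$$\|x-y\|\le\varepsilon,\qquad \limsup_n\|x^n-y^n\|\le\varepsilon .$$

This relation is preserved by the initial matrices and their transposes, by maps in $\mathcal C$, and by linear combinations with convergent coefficients. By the triangle inequality, it implies Wasserstein convergence of joint empirical laws, and so convergence of inner products. It remains to show that (2) preserves it.

Let $u^n\rightsquigarrow u$ have laws $\mu_n\to\mu$, and let $c_n\to c$. Let $w^n,w$ be the results of (2). Let $\tilde w^n,\tilde w$ be the results with $\psi$ replaced by a finite sum

$$\tilde\psi(z,z')=\sum_r\alpha_r\phi_r(z)\phi_r'(z'),\qquad \phi_r,\phi'_r\in\mathcal C.$$

The preceding properties give $\tilde w^n\rightsquigarrow\tilde w$. By Cauchy–Schwarz,

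$$\|w^n-\tilde w^n\|^2\le\int(1+|z'|^2)\,d\mu_n\ \iint\frac{(\psi(z,z',c_n)-\tilde\psi(z,z'))^2}{1+|z'|^2}\,d\mu_n\,d\mu_n .$$

The last integrand is continuous almost everywhere for $\mu\otimes\mu\otimes\delta_c$. It is bounded by a multiple of $(1+|z|^2)(1+|z'|^2)$, which is uniformly integrable under $\mu_n\otimes\mu_n$. The right side therefore converges to the same expression with $\mu$ and $c$, and that expression also bounds $\|w-\tilde w\|^2$.

The sums $\tilde\psi$ are dense in $L^2$ of the finite measure $(1+|z'|^2)^{-1}\mu\otimes\mu$. The bound can thus be made arbitrarily small, and $w^n\rightsquigarrow w$. $\square$

### A.3 General position

We use standard facts on definable sets [7]. A definable subset of a definable $d$-manifold has empty interior if and only if it has dimension below $d$. In $\mathbb R^d$ this is equivalent to being null. A definable set is a finite union of definable $C^1$ manifolds on which a given projection has constant rank. The discontinuity set of a definable map on $\mathbb R^k$ is small.

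Genericity has two closure properties.

- **(G1)** A surjective linear image of a generic vector is generic, since preimages of small sets are small.
- **(G2)** If $Y$ is generic and the conditional law of $Y'$ given $Y$ is generic, then $(Y,Y')$ is generic. Indeed, for a small set, the set of $y$ whose fiber is not small is definable, and it is null by Fubini.

**Proof of Lemma 1.** Let $\mu$ be the law of $(Y,V)$ and set $\pi_\eta(y,v)=y-\eta v$.

For $0\le d\le2k$, choose a set $D_d$ of maximal $\mu$-measure among countable unions of definable sets of dimension at most $d$. The maximum is attained by the union of a maximizing sequence. We may assume $\emptyset=D_{-1}\subset D_0\subset\dots\subset D_{2k}=\mathbb R^{2k}$. Let $\mu_d$ be the restriction of $\mu$ to $D_d\setminus D_{d-1}$. Then $\mu=\sum_d\mu_d$. By maximality of $D_{d-1}$, the measure $\mu_d$ vanishes on every definable set of dimension below $d$.

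Consequently $\mu_d$ is carried by countably many definable $C^1$ manifolds $M$ of dimension $d$ on which $\pi_0$ has constant rank. If this rank is below $k$, then $\pi_0(M)$ is small, and $\mu(M)=0$ because $Y$ is generic.

Suppose the rank is $k$, and let $C_\eta$ be the set of points where $\pi_\eta|_M$ is not a submersion. Each tangent space $T_zM$ contains the graph of a $k\times k$ matrix $L_z$, on which $\pi_\eta$ acts as $I-\eta L_z$. Each $z$ thus belongs to $C_\eta$ for at most $k$ values of $\eta$. Hence $\sum_{\eta\in F}\mu(C_\eta)\le k$ for every finite $F$, and $\mu(C_\eta)=0$ for all but countably many $\eta$.

Take such an $\eta$ and a small set $Z$. Submersions are open, so the definable set $(M\setminus C_\eta)\cap\pi_\eta^{-1}(Z)$ has empty interior in $M$. It has dimension below $d$, and so $\mu_d(M\cap\pi_\eta^{-1}(Z))=0$. The excluded values of $\eta$ do not depend on $Z$. Taking their union over $d$ and $M$ finishes the proof. $\square$

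From now on the bases $e_{A,j}$ are obtained by Gram–Schmidt, in the order of the queries. Let

$$S=\big((v_0)_v,\ (A_0e_{A,j})_{A,j}\big),\qquad \rho_t=\prod_{s<t}(1-\lambda\eta_s).$$

By (1), $A_t=\rho_tA_0+K_t$, where $K_t$ is a linear combination of the integral operators of past updates.

**Lemma 2.** *The following hold at every stage of the formal limit, including during an extra forward pass on any input.*

*(a) $S$ has a positive density.*

*(b) If $\rho_t\neq0$ and the state is generic at the start of step $t$, it stays generic until the next update.*

*(c) If $\rho_t\ne0$ and the optimizer is bounded, the state belongs to each nonempty open cone with positive probability.*

**Proof.** Let $\mathcal F$ be generated by the initial vectors and by the Gaussians $Gx$, $G'y$ of all past queries. We check by induction that all computed vectors are $\mathcal F$-measurable.

Let $x$ be $\mathcal F$-measurable, and take $A_0=G+G'^*$; the other case is symmetric. If $y$ is orthogonal to the past queries of $A^*$, then $G'y$ is centered and independent of $\mathcal F$, so $\langle G'^*x,y\rangle=0$. Thus $G'^*x$ lies in the span of those queries. Also $K_tx$ is a Borel function of past vectors. Therefore

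$$A_0x-Gx\quad\text{and}\quad A_tx-\rho_tGx\quad\text{are }\mathcal F\text{-measurable}.$$

This proves the induction step. It also shows that $S$ and the state are $\mathcal F$-measurable.

A query outside the current span adds a unit vector $e$ orthogonal to that span. Then $Ge$ is standard Gaussian and independent of $\mathcal F$. Given $\mathcal F$, the new coordinates $A_0e$ and $A_te$ are Gaussian with variances $1$ and $\rho_t^2$. This gives (a), and gives (b) by (G2).

For a bounded optimizer, $Y-\rho_tS$ is a bounded random vector. A nonempty open cone contains arbitrarily large balls, so (c) follows from (a). $\square$

**Proof of Theorem 2.** (i) The initial state is standard Gaussian. By Lemma 2(b), a state that is generic at the start of step $t$ is still generic just before the update. The update leaves the bases unchanged. By (1), it replaces $Y$ by $Y-\eta_tV$, where $(Y,V)$ does not depend on $\eta_t$. Let $E_t$ be the exceptional set of Lemma 1, together with $1/\lambda$ if $\lambda>0$.

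(ii) Let all $\eta_t\le\eta\le1$. Constants $C$ will not depend on the schedule. By induction along the computation, all scalars and all norms of vectors in $H$ are at most $C$.

At a point $\omega$, freeze the affine piece of each $\varphi$ and the value of each $J$. There are finitely many choices. For each choice, every computed vector is a $C$-Lipschitz function of $S(\omega)$. Only products need checking. First, $A_0x=\sum_j\langle x,e_{A,j}\rangle A_0e_{A,j}$ is linear in $S$ with bounded coefficients. Second, $K_tx(\omega)$ is a combination of terms

$$\int Q_s\big(g_0(\omega,\omega'),\dots,g_s(\omega,\omega')\big)\,x(\omega')\,d\mathbb P(\omega').$$

The kernels $g$ are bilinear in the vectors at $\omega$ and at $\omega'$. By Cauchy–Schwarz, each term is $C$-Lipschitz in the vectors at $\omega$.

The coefficients of these terms and of the vector updates are $O(\eta)$, as is $1-\rho_t$. At each $\omega$, the state therefore equals $S+B(S)$ for one of finitely many $C\eta$-Lipschitz maps $B$. If $C\eta<1$, each $I+B$ is bi-Lipschitz, so the state has a density by Lemma 2(a). Choose $\eta^*$ with $C\eta^*<1$ and $\lambda\eta^*<1$. $\square$

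### A.4 Regular networks

**Proof of Proposition 2.** Let $Y$ be the generic vector of a nondegenerate pass. Each product is a linear form in $Y$. With the scalars fixed at their values, each vector is a definable function of $Y$. Discontinuity sets are small, so it suffices to show that the arguments in question are generic.

In case (a), write $Y=(b,Y')$. The argument is $b+r(Y')$ with $r$ definable. The preimage of a small set under this map is definable, and it is null by Fubini in $b$.

In case (b), $r$ is a nonzero linear form in $Y$, so it is not constant. Hence $x\ne0$ in $H$. Then $Wx$ is a nonzero linear form in $Y$, and (G1) applies. $\square$

**Proof of Theorem 3.** By admissibility and Lemma 2(b), the state is generic at the end of each forward pass, on a training or test input. The vector in the definition of nondegeneracy is a surjective linear image of the state. Every such pass is therefore nondegenerate.

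By regularity, the instructions $u\mapsto\varphi(u)$ and $(u,\bar w)\mapsto J_j(u)\bar w$ are almost surely continuous at their limiting arguments. All other instructions of the form (2) are continuous everywhere. Proposition 1 applies. $\square$

### A.5 Polyhedral networks

**Proof of Theorem 4.** Call a function *conic* if it is linear on each face of a finite arrangement of hyperplanes through the origin. The open faces are *chambers*. Compositions of conic functions are conic.

*Step 1: removing redundant products.* Fix a step and go through the forward passes of its batch in order. We maintain a list $y$ of *free variables*, initially the vector parameters, such that each computed vector is a conic function of $y$ applied coordinatewise.

Consider a product $Ax$. If $x$ agrees on all chambers with a fixed combination $\sum_j\alpha_jx_j$ of earlier free queries of $A$, replace the product by $\sum_j\alpha_jAx_j$. Otherwise call $x$ a *free query* and append $Ax$ to $y$.

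This reduction depends only on the network and the inputs. Forward vectors are continuous in $y$, so the identities used hold everywhere. The reduction therefore changes no forward value, at any width or in the formal limit. After refining the arrangement, each $J(u)$ used by backpropagation is constant on each chamber.

*Step 2: free variables are generic.* Assume the schedule is admissible. We show by induction that, in the formal limit, the free queries of each operator are linearly independent.

If this holds so far, the limiting value $X$ of $y$ is a surjective linear image of the state. By Lemma 2 and (G1), $X$ is generic and belongs to each chamber with positive probability. Suppose that the next query satisfies $x=\sum_j\alpha_jx_j$ in $H$. On each chamber, the difference is a linear form that vanishes at $X$ with positive probability. By genericity it is the zero form. So $x$ is not free, which completes the induction.

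*Step 3: proof of (i).* Write each forward vector and each $J(u)$ as a function of $y$. Almost surely $X$ lies in a chamber, so $(y,\bar w)\mapsto J_j(u(y))\bar w$ is almost surely continuous at its limiting argument. The other instructions are continuous, and Proposition 1 applies.

*Step 4: reduced training for (ii).* Let $f_1,\dots,f_m$ be the outputs on the batch. Backpropagate each separately, so that each gradient is $g=\sum_b\chi^bg^b$, where $\chi$ is the gradient of the loss in the outputs. Continue the reduction of Step 1 through these backward passes.

Backward vectors are linear in $y$ once the forward variables lie in a given chamber. No new hyperplanes are needed, so chambers constrain only the forward variables. Step 2 applies without change. The new identities hold on chambers, so the reduction leaves the formal limit unchanged. Call the resulting algorithm *reduced training*.

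An entry of $g^b$ is a linear form in $y$ on each chamber for a vector parameter. It is a bilinear form in $(y,y')$ on each pair of chambers for a matrix. For each parameter and each chamber or pair, the $\chi$ for which $\sum_b\chi^bg^b$ vanishes identically form a subspace of $\mathbb R^m$. Let $N_t$ be a finite union of linear hyperplanes containing those subspaces that are proper.

Suppose $\chi_t\notin N_t$. On each chamber or pair, either $g$ vanishes for all $\chi$, or it is a nonzero polynomial at $\chi=\chi_t$. The pair $(X(\omega),X(\omega'))$ is generic by (G2). So, near almost every limiting argument, $g$ is a continuous function of $(y,y',\chi)$ with constant sign in $\{-1,0,1\}$.

The same holds at earlier steps. Hence $Q_t(g_0,\dots,g_t)$ is almost surely continuous at its limiting argument, as a function of the free variables and errors of steps $0,\dots,t$. By Proposition 1, reduced training converges.

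*Step 5: reduced training is the actual training.* Let $Z_n$ be the set of width-$n$ parameters for which the free forward queries of each matrix are linearly independent, but some coordinate of $y$ lies outside all chambers. It is semialgebraic.

It is also null. To see this, draw Gaussian parameters. Given the earlier forward computation, a product whose query is outside the span of the earlier queries of that matrix is a nondegenerate Gaussian vector. For each hyperplane, condition on the variables preceding the last one that appears in its equation. This shows that $Z_n$ has probability zero.

The width-$n$ initialization has a density. Apply Lemma 1 to the update (1) of the full width-$n$ parameter, and add its exceptional values to $E_t$, for all $n$. The sets $E_t$ remain countable. The actual parameter $\theta_t$ is now generic at every width, so almost surely it avoids $Z_n$ for all $n$.

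Assume inductively that actual and reduced training have the same $\theta_t$ for all large $n$. By Steps 2 and 4, the Gram matrices of the free forward queries converge to invertible matrices. These queries are therefore independent for large $n$. Since $\theta_t\notin Z_n$, every coordinate of $y$ lies in a chamber. All identities used in the reduction are then exact, and both algorithms produce the same $\theta_{t+1}$.

The two algorithms thus coincide for all large $n$, almost surely, which proves (ii). $\square$
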